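\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\clip}{\operatorname{clip}}

\title{Gradient-Monotone Multigrade Approximation\\ Costs Exactly $d$ Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Shen, and Xu showed that a fixed-width multigrade ReLU network can approximate any continuous function on $[0,1]^d$ without ever increasing the residual at any point. We ask whether the same can be required of the \emph{gradient} of the residual. For $d\ge2$ and targets of H\"older smoothness $s>1$, this is always possible if and only if $s\ge d$, and width $d+3$ then suffices. For $s>d$, we construct one fixed-width network per target whose residual and residual gradient both decrease pointwise in magnitude, with uniform error $O(k^{-2(s-d)/d})$ at every grade $k$. A matching lower bound holds at every fixed width, with no logarithmic gap. Since the optimal unconstrained rate is $k^{-2s/d}$, gradient monotonicity costs exactly $d$ derivatives. We also determine the optimal rate for the $L^1$ norm of the residual gradient. The proofs connect multigrade refinement with the quantitative Morse--Sard theorem.
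\end{abstract}

\noindent\textbf{Keywords}: Multigrade Deep Learning, Gradient-Monotone Refinement, Morse--Sard Theorem, Optimal Approximation Rates

\medskip
\noindent\textbf{MSC codes}: 41A25, 41A29, 58K05, 68T07.

\section{Introduction}

The accuracy with which deep ReLU networks can approximate smooth functions is known precisely. At a sufficiently large fixed width, $k$ layers give worst-case error of order $k^{-2s/d}$ for targets of smoothness $s$ in $d$ variables \cite{Yar18,Siegel}. This describes only the final output. Multigrade deep learning (MGDL), introduced by Xu \cite{Xu}, gives each layer a task of its own: earlier layers are frozen, and the new one must correct the error they leave. With $\sigma=\mathrm{ReLU}$ and affine maps $\calA_\ell,\calA_\ell^{\mathrm{out}}$, the approximation and residual after $k$ grades are
\begin{equation}\label{eq:mgdl}
\Phi_k=\sum_{\ell=1}^k\calA_\ell^{\mathrm{out}}\circ(\sigma\circ\calA_\ell)\circ\cdots\circ(\sigma\circ\calA_1),
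\qquad R_k=f-\Phi_k,\qquad R_0=f.
\end{equation}
Zhang, Shen, and Xu \cite{ZSX} proved that such corrections need never do harm anywhere. For each continuous $f$ on $[0,1]^d$, their construction has width $5d+1$, gives $R_k\to0$ uniformly, and satisfies $|R_k(x)|\le|R_{k-1}(x)|$ for all $x$ and all $k\ge1$.

MGDL is also applied to differential equations \cite{XuZeng}, where derivatives of the residual matter. For the Poisson equation, for example, $|\nabla R_k|^2$ is the density of the energy error. It is therefore natural to ask whether the grades can be chosen so that
\begin{equation}\label{eq:gm}
|\nabla R_k|\le|\nabla R_{k-1}|\quad\text{almost everywhere, for all }k\ge1,
\end{equation}
and what this costs in depth. The localized cutoff functions of \cite{ZSX} cannot achieve it. If $f$ is harmonic and a Lipschitz correction $h\ne0$ is supported in the interior of the cube, then $\int|\nabla(f-h)|^2=\int|\nabla f|^2+\int|\nabla h|^2$. Every such correction makes the gradient worse somewhere.

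The objective of this paper is to answer both questions. Convergent schemes satisfying \eqref{eq:gm} exist for all targets of smoothness $s$ exactly when $s\ge d$, which is the threshold of the Morse--Sard theorem. Above the threshold, the optimal error is of order $k^{-2(s-d)/d}$. A single network attains it at all grades while also keeping $|R_k|$ pointwise nonincreasing.

Section~\ref{sec:results} states the results, explains the exponent, and discusses earlier work. Sections~\ref{sec:exist} and~\ref{sec:upper} prove existence and the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Gradient refinement}\label{sec:results}

\subsection{Gradient-monotone refinement in MGDL}

Throughout, $d\ge2$, $\Omega=[0,1]^d$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We write $|\cdot|$ for Euclidean length and for Lebesgue measure. CPwL means continuous and piecewise affine with finitely many pieces, and $\clip(t;\alpha,\beta)=\min\{\max\{t,\alpha\},\beta\}$.

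For $s>0$ let $m=\lceil s\rceil-1$. The H\"older ball $\calH^s$ consists of the $f\in C^m(\Omega)$ whose derivatives of order at most $m$ are bounded by $1$ and whose derivatives of order $m$ are $(s-m)$-H\"older with constant $1$. The critical set of $f\in C^1(\Omega)$ is $Z_f=\{x\in\Omega:\nabla f(x)=0\}$. Unless stated otherwise, constants depend only on $d$ and $s$.

\begin{definition}
A \emph{scheme of width $W$} is a sequence \eqref{eq:mgdl} in which every hidden layer has at most $W$ neurons. It is \emph{gradient-monotone} for $f$ if \eqref{eq:gm} holds. It is \emph{doubly monotone} if, in addition, $|R_k|\le|R_{k-1}|$ on $\Omega$ for all $k\ge1$.
\end{definition}

\begin{theorem}\label{thm:exist}
Let $f\in C^1(\Omega)$ satisfy $|f(Z_f)|=0$.
\begin{enumerate}[label=(\roman*)]
\item There is a doubly monotone scheme of width $d+3$ with $\|R_k\|_\infty\to0$ and $\|\nabla R_k\|_p\to0$ for all $p\in[1,\infty)$. If $f$ is nonconstant, then from some grade on, $\|R_k\|_p$ and $\|\nabla R_k\|_p$ decrease strictly at every grade for all these $p$.
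\item There is a gradient-monotone scheme of width $d+3$ with $\|R_k\|_\infty+\|\nabla R_k\|_\infty\to0$.
\end{enumerate}
\end{theorem}

The two parts cannot be merged. For $f(x)=|x|^2-1/4$, the inequality $|R_k|\le|f|$ forces $\Phi_k$ to vanish on a portion of a sphere. It then vanishes on an entire affine piece meeting that sphere, so $\|\nabla R_k\|_\infty\ge1$.

\begin{theorem}\label{thm:upper}
Let $s>d$ and $\tau_k=k^{-2(s-d)/d}$. There are constants $W_*$ and $C$ such that every $f\in\calH^s$ has a doubly monotone scheme of width $W_*$ with
\[
\|R_k\|_\infty\le C\tau_k\quad\text{and}\quad\|\nabla R_k\|_1\le C\tau_k^{1-1/s}\qquad\text{for all }k\ge1.
\]
\end{theorem}

The lower bounds need only a weak consequence of \eqref{eq:gm}. Call a CPwL function $\Phi$ \emph{admissible} for $f$ if $|\nabla\Phi|\le2|\nabla f|$ almost everywhere. In a gradient-monotone scheme $|\nabla R_k|\le|\nabla f|$, so every $\Phi_k$ is admissible.

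\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\roman*)]
\item If $1<s<d$, there are $f\in\calH^s$ and $c>0$ such that $\|f-\Phi\|_1\ge c$ for every admissible $\Phi$.
\item Let $s\ge d$, with $\tau_k$ as above if $s>d$ and $\tau_k=(\log(k+1))^{-d}$ if $s=d$. For every $W$ there is $c=c(d,s,W)>0$ with the following property. For each $k\ge1$ there is $f\in\calH^s$ such that every admissible $\Phi_k$ of the form \eqref{eq:mgdl} and width $W$ satisfies
\[
\|R_k\|_1\ge c\tau_k\quad\text{and}\quad\|\nabla R_k\|_1\ge c\tau_k^{1-1/s}.
\]
\end{enumerate}
\end{theorem}

Bates's form \cite{Bates} of the Morse--Sard theorem states that the critical values of a $C^{d-1,1}$ function on $\R^d$ form a null set. For $s\ge d$, every member of $\calH^s$ extends to such a function. This gives the following summary.

\begin{corollary}\label{cor:main}
Let $s>1$. Every $f\in\calH^s$ has a uniformly convergent gradient-monotone scheme if and only if $s\ge d$. For $s>d$, fixed $W\ge W_*$, and $1\le p\le\infty$,
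\[
\sup_{f\in\calH^s}\inf\|R_k\|_p\asymp k^{-2s(1/d-1/s)},\qquad
\sup_{f\in\calH^s}\inf\|\nabla R_k\|_1\asymp k^{-2(s-1)(1/d-1/s)},
\]
where the infima run over the gradient-monotone, or over the doubly monotone, schemes of width $W$.
\end{corollary}

These are approximation results, and they make no claim about training algorithms or the size of the weights. It is essential that \eqref{eq:gm} includes $k=1$, so that refinement starts from $f$ itself, as it does in the construction of \cite{ZSX}. An unconstrained first grade could add a steep linear function and remove all critical points, at the price of worsening the gradient everywhere. On the other hand, Theorem~\ref{thm:lower} holds, with the same proof, if the factor $2$ in admissibility is replaced by any constant.

\subsection{Understanding the loss from the critical set}

An admissible network is locally constant near $Z_f$. It therefore cannot follow any change of $f$ along a connected set of critical points, and Whitney \cite{Whitney} showed that such changes can occur.

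The rate reflects a finite version of this obstruction. Informally, $k$ layers resolve a grid of mesh $h\approx k^{-2/d}$. Where $|\nabla f|\lesssim h^{s-1}$, the network cannot tell in which direction $f$ increases, so it must stay flat. This loses about $h^s$ in one cell. In unconstrained approximation, errors in different cells do not add. Here they add along a curve, and one curve can visit all $h^{-d}$ cells. The total is $h^{s-d}$.

\subsection{Related work}

\subsubsection*{Multigrade and monotone approximation}
The closest work is \cite{ZSX}, from which we take the architecture and the idea of pointwise monotone refinement. Its theorem covers all continuous targets and gives strict decrease from the second grade on, but it does not control derivatives. The same authors obtain layer-wise $L^p$ rates for a related architecture in \cite{ZSX2}. Huang, Pang, and Ye \cite{HPY} show that one repeated ReLU layer approximates H\"older functions monotonically from below at the rate $k^{-s/d}$, which is optimal for tied weights. In these works monotonicity, where present, concerns function values. We know of no earlier study of \eqref{eq:gm}.

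\subsubsection*{Optimal rates and derivatives}
The unconstrained rate is due to Yarotsky \cite{Yar18} for $s\le1$ and, without logarithmic factors, to Siegel \cite{Siegel} in general; see also \cite{Nagler}. These results rest on bit extraction \cite{BMM} and VC-dimension bounds \cite{GJ}, both of which we use. Approximation in Sobolev norms is studied in \cite{GKP,YYX}, without pointwise comparison of successive residuals. In one variable, \eqref{eq:gm} implies $\Phi_k'f'\ge0$, the constraint of comonotone approximation \cite{Leviatan}.

\subsubsection*{Critical values}
We use Yomdin's theorem on near-critical values of polynomials \cite{Yomdin,YC}. Functions that are nonconstant on a connected critical set are due to Whitney \cite{Whitney}; see Norton \cite{Norton} for H\"older versions. Theorem~\ref{thm:lower}(i) applies this known phenomenon, which also appears in the study of chain recurrence for gradient flows \cite{Hurley}. The main contributions here are the nested construction and the matching bounds above the threshold.

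\section{Proof of Theorem~\ref{thm:exist}}\label{sec:exist}

\subsection{Proof strategy}

We construct CPwL functions $H_0=0,H_1,H_2,\ldots$ converging to $f$ and satisfying the first, or both, of the following conditions for all $i\ge1$:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $|\nabla(f-H_i)|^2\le\nabla(f-H_i)\cdot\nabla(f-H_{i-1})$ almost everywhere;
\item\label{C2} $H_i(x)$ lies between $H_{i-1}(x)$ and $f(x)$ for every $x$.
\end{enumerate}
We then distribute each increment over many grades. To obtain $H_i$, we compose an ordinary approximation of $f$ with a scalar function that is flat near the critical values. Elsewhere its slope is slightly below $1$. This keeps the residual gradient nearly parallel to $\nabla f$, so that the next stage can shorten it.

\subsection{Preliminaries}

\begin{lemma}\label{lem:grades}
Let $H_0=0,H_1,\ldots$ be CPwL. Suppose that $H_i-H_{i-1}$ is computed on $\Omega$ with $L_i\ge1$ hidden layers, each consisting of a copy of $x$ and at most $W_0$ other neurons. One can always take $W_0=2$ for suitable $L_i$.

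There is a scheme of width $d+W_0+1$, divided into blocks of $L_1,L_2,\ldots$ grades, such that $\Phi_k=0$ in the first block and $\Phi_k$ moves in equal steps from $H_{i-1}$ to $H_i$ in block $i+1$. It is gradient-monotone under \ref{C1}, and doubly monotone if \ref{C2} also holds. In block $i+1$, the respective inequalities are strict where $\nabla H_i\ne\nabla H_{i-1}$ and where $H_i\ne H_{i-1}$.
\end{lemma}

\begin{proof}
A CPwL function on $\Omega$ is a maximum of minima of affine functions \cite{Ovch}. As in \cite{HS}, one neuron can maintain the running minimum and another the running maximum, by $\min\{u,v\}=u-\sigma(u-v)$ and $\max\{u,v\}=u+\sigma(v-u)$. Bounded quantities pass through $\sigma$ after a constant shift. Thus $W_0=2$ is possible.

Concatenate the given networks. During block $i+1$, one extra neuron stores $H_i-H_{i-1}$, and each grade outputs $(H_i-H_{i-1})/L_{i+1}$. The statements about values follow from \ref{C2}. For gradients, put $u=\nabla(f-H_{i-1})$ and $u'=\nabla(f-H_i)$. The convex quadratic $t\mapsto|u+t(u'-u)|^2$ has derivative $2u'\cdot(u'-u)\le0$ at $t=1$. It is therefore nonincreasing on $[0,1]$, and strictly decreasing if $u\ne u'$.
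\end{proof}

\begin{lemma}\label{lem:cone}
Let $0<a'\le a/2$, $|u-av|\le a|v|/5$, and $|u'-a'v|\le a'|v|/5$. Then $|u'|^2\le u\cdot u'$, and $u\ne u'$ if $v\ne0$.
\end{lemma}

\begin{proof}
We have $|u/a-u'/a'|\le2|v|/5\le|u'/a'|/2$. Hence $u\cdot u'\ge\frac{a}{2a'}|u'|^2\ge|u'|^2$. Moreover, $|u'|\le3a|v|/5$ and $|u|\ge4a|v|/5$.
\end{proof}

We now describe the construction used for both Theorem~\ref{thm:exist}(i) and Theorem~\ref{thm:upper}. Fix $\theta\in(0,1/2]$, positive numbers $\eta_n\searrow0$, and CPwL functions $F_n$, $n\ge0$, with
\begin{equation}\label{eq:Fn}
\|F_n-f\|_\infty\le\eta_n,\qquad\|\nabla F_n-\nabla f\|_\infty\le\theta^n.
\end{equation}
Let $V_n=\{0\}\cup\{f(x):|\nabla f(x)|\le5\theta^{n-1}\}$. Let each $B_n$ be a finite union of compact intervals such that
\begin{equation}\label{eq:Bn}
B_n\supseteq V_n+[-\eta_n,\eta_n],\qquad B_n\supseteq B_{n+1}+[-3\eta_n,3\eta_n].
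\end{equation}
Define
\begin{equation}\label{eq:Gn}
\varphi_B(t)=\int_0^t\mathbf 1_{\R\setminus B},\qquad
\varphi_n=\sum_{j=0}^n(1-\theta)\theta^{n-j}\varphi_{B_j},\qquad
G_n=\varphi_n\circ F_n.
\end{equation}
Let $\iota(t)=\min\{j:t\notin B_j\}$, with $\min\varnothing=\infty$. The sets $B_j$ decrease, so summing the geometric series gives $\varphi_n'(t)=1-\theta^{(n+1-\iota(t))_+}$ away from finitely many points. Consequently,
\begin{equation}\label{eq:an}
\nabla G_n=(1-a_n)\nabla F_n\quad\text{a.e.},\qquad\text{where }a_n(x)=\theta^{(n+1-\iota(F_n(x)))_+}.
\end{equation}
Indeed, on an affine piece of $F_n$, either $\nabla F_n=0$ or $F_n$ avoids the breakpoints of $\varphi_n$ almost everywhere.

\begin{lemma}\label{lem:chain}
The sequence $0,G_0,G_2,G_4,\ldots$ satisfies \ref{C1} and \ref{C2}. We have $G_{n+2}\ne G_n$ where $G_n\ne0$, and $\nabla G_{n+2}\ne\nabla G_n$ almost everywhere on $\{\nabla G_n\ne0\}$. Moreover,
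\begin{gather}
|\nabla(f-G_n)-a_n\nabla f|\le a_n|\nabla f|/5\quad\text{a.e.},\label{eq:parallel}\\
\|f-G_n\|_\infty\le\eta_n+\theta^{n+1}\|F_n\|_\infty+\sum_{j=0}^n\theta^{n-j}|B_j|.\label{eq:error}
\end{gather}
\end{lemma}

\begin{proof}
The weights in \eqref{eq:Gn} sum to $1-\theta^{n+1}$, and $|t-\varphi_B(t)|\le|B|$. This proves \eqref{eq:error}.

\medskip\noindent\textbf{Verification of \eqref{eq:parallel} and \ref{C1}.}
By \eqref{eq:an},
\[
\nabla(f-G_n)-a_n\nabla f=(1-a_n)(\nabla f-\nabla F_n),
\]
which vanishes where $a_n=1$. If $a_n(x)<1$, then $j=\iota(F_n(x))\le n$. Since $F_n(x)\notin B_j$ and $|F_n(x)-f(x)|\le\eta_j$, we have $f(x)\notin V_j$. Thus $|\nabla f(x)|>5\theta^{j-1}$ and $a_n(x)|\nabla f(x)|>5\theta^n$, which gives \eqref{eq:parallel}.

At such a point $|F_{n+2}(x)-F_n(x)|\le2\eta_j$, so $F_{n+2}(x)\notin B_{j+1}$ by \eqref{eq:Bn}. Hence $a_{n+2}(x)\le\theta a_n(x)$. The same inequality holds if $a_n(x)=1>a_{n+2}(x)$. In both cases Lemma~\ref{lem:cone} applies with $v=\nabla f(x)$, and in the first case $v\ne0$. In the remaining case $a_n=a_{n+2}=1$, both residual gradients equal $\nabla f$. The initial step is covered by setting $G_{-2}=0$ and $a_{-2}=1$.

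\medskip\noindent\textbf{Verification of \ref{C2}.}
By symmetry, assume $f(x)\ge0$. The function $\varphi_n$ is nondecreasing and $1$-Lipschitz, and it vanishes on $[-3\eta_n,3\eta_n]\subseteq B_n$. Therefore $0\le G_n(x)\le f(x)$ for every $n$.

Suppose $G_n(x)>0$. Let $t_0\ge3\eta_n$ be the right endpoint of the component of $B_n$ containing $0$. Then $F_n(x)>t_0$, and $(t_0-3\eta_n,t_0)$ misses $B_{n+1}$ by \eqref{eq:Bn}. On this interval $\varphi_n'=0$ and $\varphi_{n+2}'=1-\theta^2\ge3/4$. Elsewhere $\varphi_{n+2}'\ge\varphi_n'$. Thus
\[
G_{n+2}(x)\ge\varphi_{n+2}(F_n(x))-2\eta_n\ge G_n(x)+\tfrac94\eta_n-2\eta_n>G_n(x).\qedhere
\]
\end{proof}

The function $G_n$ is flat near entire critical levels of $f$. For uniform convergence of gradients, we close up the flat regions away from $Z_f$.

\begin{lemma}\label{lem:local}
Suppose $|f(Z_f)|=0$, and let $a\in(0,1)$ and $\lambda>0$. There are $\lambda'\in(0,\lambda/2]$ and a CPwL function $H$ with $H(0)=f(0)$ such that at almost every point one of the following holds:
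\begin{enumerate}[label=(\alph*)]
\item $\nabla H=0$ and $|\nabla f|\le\lambda$;
\item $|\nabla(f-H)-a\nabla f|\le a|\nabla f|/5$ and $|\nabla f|>\lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a CPwL function $\chi:\Omega\to[0,1]$ equal to $1$ on $\{|\nabla f|\le\lambda/2\}$ and to $0$ on $\{|\nabla f|\ge\lambda\}$. The set $f(Z_f)$ is compact and null. It therefore lies in the interior of a union $B$ of disjoint intervals $[\alpha_1,\beta_1],\ldots,[\alpha_J,\beta_J]$, listed from left to right, with $|B|\,\|\nabla\chi\|_\infty\le a\lambda/20$.

By compactness, there are $\eta>0$ and $\lambda'\in(0,\lambda/2]$ such that $|\nabla f(x)|\le\lambda'$ implies $f(x)+[-\eta,\eta]\subseteq B$. Interpolation on a fine uniform triangulation gives a CPwL function $F$ with $\|F-f\|_\infty\le\eta$ and $\|\nabla F-\nabla f\|_\infty\le a\lambda'/10$. Put $\mu_j=\sum_{1\le i\le j}(\beta_i-\alpha_i)$, $\beta_0=-\infty$, $\alpha_{J+1}=\infty$, and
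\[
H=\text{const}+(1-a)\sum_{j=0}^J\clip\bigl(F-\mu_j\chi;\ \beta_j-\mu_j,\ \alpha_{j+1}-\mu_j\bigr),
\]
with the constant fixed by $H(0)=f(0)$. Call term $j$ active where
\[
\beta_j-\mu_j(1-\chi)<F<\alpha_{j+1}-\mu_j(1-\chi).
\]
At most one term is active at each point, since $0\le\chi\le1$. An inactive term has zero gradient almost everywhere.

On $\{|\nabla f|>\lambda\}$ we have $\chi=0$. The clipping intervals tile $\R$, so $H-(1-a)F$ is constant there and (b) holds. At other points, (a) holds if no term is active. If term $j$ is active, then $|\nabla f|>\lambda'$, because otherwise $\chi=1$ and $F\in B$. In that case
\[
\nabla(f-H)-a\nabla f=(1-a)(\nabla f-\nabla F+\mu_j\nabla\chi).
\]
Since $\nabla\chi=0$ almost everywhere on $\{|\nabla f|\le\lambda/2\}$, both $|\nabla f-\nabla F|$ and $|\mu_j\nabla\chi|$ are at most $a|\nabla f|/10$. This gives (b).
\end{proof}

\subsection{Main argument}

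\begin{proof}[Proof of Theorem~\ref{thm:exist}]
(i) Take $\theta=1/2$, $\eta_n=2^{-n}$, interpolants $F_n$ satisfying \eqref{eq:Fn}, and $B_n=V_n+[-6\eta_n,6\eta_n]$. These sets are finite unions of compact intervals and satisfy \eqref{eq:Bn}. Their intersection is the null set $\{0\}\cup f(Z_f)$, so $|B_n|\to0$. By \eqref{eq:error}, $G_n\to f$ uniformly.

A $C^1$ function has zero gradient almost everywhere on the preimage of a null set. Hence, for almost every $x\notin Z_f$, there is $j$ with $f(x)\notin B_j$. Then $F_n(x)\notin B_j$ for large $n$, and $a_n(x)\to0$. By \eqref{eq:parallel} and dominated convergence, $\nabla G_n\to\nabla f$ in $L^p$ for $p<\infty$.

Lemmas~\ref{lem:chain} and~\ref{lem:grades} now give the scheme, and monotonicity extends convergence to all grades. If $f$ is nonconstant, then so is $G_n$ for large $n$. The sets $\{G_n\ne0\}$ and $\{\nabla G_n\ne0\}$ then have positive measure, and the same lemmas give strict decrease.

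(ii) Start with $H_0=0$ and $\lambda_1=1$. For $i\ge1$, apply Lemma~\ref{lem:local} with $a=2^{-i}$ and $\lambda=\lambda_i$ to obtain $H_i$ and $\lambda_{i+1}=\lambda'$. Where $H_i$ satisfies (a), we have $|\nabla f|\le\lambda_i$, and hence also $\nabla H_{i-1}=0$. Where $H_i$ satisfies (b), Lemma~\ref{lem:cone} applies with $a'=2^{-i}$ and $a\in\{1,2^{1-i}\}$. Thus \ref{C1} holds. Finally,
\[
\|\nabla(f-H_i)\|_\infty\le\max\{\lambda_i,\ 2^{1-i}\|\nabla f\|_\infty\}\to0
\]
and $H_i(0)=f(0)$. Lemma~\ref{lem:grades} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Proof strategy}

Throughout this section, $f\in\calH^s$ with $s>d$. We use the construction \eqref{eq:Gn} with
\[
\theta=2^{-(s-1)},\qquad\eta_n=2^{-ns}.
\]
Three facts are needed. The approximation $F_n$ can be computed at depth $O(2^{nd/2})$. The set $V_n$ is covered by $O(2^{nd})$ intervals of length $\eta_n$. Finally, $\varphi_n$ can be computed \emph{exactly} at depth $O(2^{nd/2})$. Listing the intervals separately would cost a logarithmic factor, so we encode them by a tree.

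\subsection{Preliminaries}

A univariate CPwL function with $J$ pieces is computed on a compact interval at bounded width and depth $O(J)$, by adding one ReLU term per layer. We also use two published results.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} (Siegel \cite{Siegel}.) For $t>0$, $g\in\calH^t$, and $L\ge1$, there is a ReLU network of width $O(d)$ and depth $O(L)$ that approximates $g$ uniformly within $C(d,t)L^{-2t/d}$.
\item\label{R2} (Yomdin \cite{Yomdin}; see \cite[Chapter~1]{YC}.) Let $P$ be a polynomial of degree at most $m$ on $\R^d$, and let $\delta>0$. The values of $P$ at those points of a ball of radius $h$ where $|\nabla P|\le\delta$ can be covered by $C(d,m)$ intervals of length $\delta h$.
\end{enumerate}

The next lemma combines \ref{R1} with the local Taylor construction of \cite{Yar17,GKP}.

\begin{lemma}\label{lem:Fn}
There are networks $F_n$ of bounded width and depth $O(2^{nd/2})$ satisfying \eqref{eq:Fn}.
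\end{lemma}

\begin{proof}
Let $h=2^{-n-n_0}$, with $n_0$ a sufficiently large constant. For each multi-index $|\gamma|\le m$, \ref{R1} gives a network $P_\gamma$ of depth $O(h^{-d/2})$ with $\|P_\gamma-\partial^\gamma f\|_\infty\le h^{s-|\gamma|}$. For $p\in h\mathbb Z^d\cap\Omega$, put
\[
\psi_p(x)=\prod_{r=1}^d\sigma\bigl(1-|x_r-p_r|/h\bigr),\qquad
T_p(x)=\sum_{|\gamma|\le m}P_\gamma(p)\frac{(x-p)^\gamma}{\gamma!}.
\]
On the support of $\psi_p$ in $\Omega$, Taylor's theorem gives $|T_p-f|\le Ch^s$ and $|\nabla T_p-\nabla f|\le Ch^{s-1}$. The $\psi_p$ form a partition of unity with bounded overlap and $|\nabla\psi_p|\le C/h$. Hence $\sum_p\psi_pT_p$ satisfies the same two estimates.

Split the nodes into $3^d$ classes modulo $3h$. The contribution of one class is
\[
\prod_{r=1}^d\psi^{(r)}(x_r)\sum_{|\gamma|\le m}P_\gamma(\pi(x))\frac{(x-\pi(x))^\gamma}{\gamma!}.
\]
Here each $\psi^{(r)}$ is a sum of univariate hats. The map $\pi:\Omega\to\Omega$ acts coordinatewise and equals $p$ on the support of $\psi_p$ for each node $p$ of the class. These univariate functions can be taken CPwL with $O(1/h)$ pieces, and $1/h\le h^{-d/2}$. All factors are bounded.

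Replace every multiplication $uv$ by $(q(u+v)-q(u-v))/4$, where $q$ is an even piecewise linear interpolant of $t^2$ on a fixed interval, with uniform dyadic mesh of order $h^s$. This takes bounded width and depth $O(\log(1/h))$ \cite{Yar17}. The approximate product vanishes if either factor does, so the contribution remains zero outside the supports. The multiplication error has size and Lipschitz constant $O(h^s)$ as a function of $(u,v)$. On each support, $\pi$ is constant and all factors are $O(1/h)$-Lipschitz. The additional errors are therefore $O(h^s)$ in value and $O(h^{s-1})$ in gradient. The choice of $n_0$ absorbs the constants.
\end{proof}

\begin{lemma}\label{lem:sard}
The set $V_n$ can be covered by $C2^{nd}$ intervals of length $\eta_n$.
\end{lemma}

\begin{proof}
We follow \cite{Yomdin}. Divide $\Omega$ into cubes of side $h=2^{-n}$. On each cube, a Taylor polynomial $P$ of degree $m$ satisfies $|f-P|\le Ch^s$ and $|\nabla f-\nabla P|\le Ch^{s-1}$. Where $|\nabla f|\le5\theta^{n-1}$, it follows that $|\nabla P|\le Ch^{s-1}$. By \ref{R2}, the corresponding values of $P$, and hence of $f$, lie in boundedly many intervals of length $h^s$.
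\end{proof}

The last lemma is a form of bit extraction \cite{BMM,Yar18}. A depth-first tree walk is also used to avoid a logarithmic factor in \cite{HPY}.

\begin{lemma}\label{lem:tree}
Suppose $I=[-8,8]$ is partitioned by $M\ge1$ successive bisections, and $B$ is a union of intervals of this partition. Then $\varphi_B$ is computed exactly on $I$ by a network of bounded width and depth $O(\sqrt M)$.
\end{lemma}

\begin{proof}
Let $t\in I$ be the input. Traverse the bisection tree depth first, from left to right, maintaining three numbers $(z,\ell,y)$ that start at $(-8,16,\varphi_B(-8))$. There are four instructions:
\begin{itemize}
\item on entering an internal node, halve $\ell$;
\item on finishing an internal node, double $\ell$;
\item at a leaf contained in $B$, add $\ell$ to $z$;
\item at any other leaf, add $\clip(t-z;0,\ell)$ to $y$, and then add $\ell$ to $z$.
\end{itemize}
The traversal has $3M+1$ instructions. Cut it into $O(J)$ words of length $J=\lceil\sqrt M\rceil$, padding the last with halvings, and discard words that contain no leaf. The remaining words cover consecutive intervals $I_1,I_2,\ldots$ that tile $I$. If $t\in I_i$, then running word $i$ from its initial values of $z$ and $\ell$, with $y=\varphi_B(z)$, ends with $y=\varphi_B(t)$.

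Encode a word as an integer with $J$ digits in base $4$. A network of bounded width executes one instruction in boundedly many layers, as follows. The leading digit of the remaining code $e$ is read by three thresholds $\sigma(e-c+1)-\sigma(e-c)$ with integer $c$, which are exact on integers. That digit is then subtracted. The conditional updates use the identity $bu=\sigma(u-16(1-b))$, valid for $b\in\{0,1\}$ and $0\le u\le16$.

It remains to select the word continuously in $t$. Choose four CPwL functions with $O(J)$ pieces that equal the code and the three initial values of word $i$ on $I_i$, for every even $i$. Feeding them to the preceding network gives a function $Y$ equal to $\varphi_B$ on the even intervals.

Let $\bar\varphi$ interpolate $\varphi_B$ linearly at the endpoints of all the $I_i$. Let $D(t)$ be the distance from $t$ to the nearest such endpoint on even intervals, and zero on odd intervals. Both $\varphi_B$ and $\bar\varphi$ have slopes in $[0,1]$. Hence $\clip(Y-\bar\varphi;-D,D)$ equals $\varphi_B-\bar\varphi$ on even intervals and zero on odd ones. Repeat with the parities exchanged, and add both results to $\bar\varphi$. The total depth is $O(J)$.
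\end{proof}

\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Stage I: Network realization.}
Let $\ell_n$ be the largest power of two not exceeding $\eta_n$. Let $B_n\subseteq[-7,7]$ be the union of the closed dyadic intervals of length $\ell_n$ that meet $V_n+[-5\eta_n,5\eta_n]$. Every point of $B_{n+1}$ is within $6\eta_{n+1}\le\frac32\eta_n$ of $V_n$, so \eqref{eq:Bn} holds. By Lemma~\ref{lem:sard}, $B_n$ is covered by $C2^{nd}$ intervals of length $\eta_n$. In particular, $|B_n|\le C2^{-n(s-d)}$.

Starting from $[-8,8]$, repeatedly bisect every interval that meets $B_n$ and is longer than $\ell_n$. Such an interval is longer than $\eta_n$. If its length lies in $(\eta_j,\eta_{j-1}]$ with $1\le j\le n$, we use that it meets $B_j\supseteq B_n$. Only boundedly many dyadic lengths lie in this range, so there are at most $C2^{jd}$ such intervals. There are also only boundedly many intervals longer than $\eta_0=1$. The total number of bisections is therefore $O(2^{nd})$.

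By Lemma~\ref{lem:tree}, evaluating $\varphi_{B_0},\ldots,\varphi_{B_n}$ one after another takes bounded width and depth $O(2^{nd/2})$. Since $\|F_n\|_\infty\le2$, Lemma~\ref{lem:Fn} gives the same bounds for $G_n$.

\medskip\noindent\textbf{Stage II: Error at each stage.}
Put $\tau=2^{-n(s-d)}$. By \eqref{eq:error} and $d\ge2$,
\begin{equation}\label{eq:rate0}
\|f-G_n\|_\infty\le C2^{-n(s-1)}\sum_{j=0}^n2^{j(d-1)}\le C\tau.
\end{equation}
For the gradient, put $w=\tau^{1/s}\ge2^{-n}$ and $E=F_n-G_n$. Then $\|E\|_\infty\le C\tau$, and $\nabla E=a_n\nabla F_n$ with $0<a_n\le1$.

Fix a coordinate $r$, and divide each line in that direction into $O(1/w)$ intervals of length at most $w$. On each interval, $\partial_rf$ is within $Cw^{s-1}$ of a polynomial of degree less than $m$. For almost every line, the same holds almost everywhere for $\partial_rF_n$. Subdivide at the sign changes of these polynomials. On each of the resulting $O(1/w)$ intervals $I'$, there is a sign $\epsilon$ with $\epsilon\,\partial_rE\ge-Cw^{s-1}$. Hence
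\[
\int_{I'}|\partial_rE|\le\epsilon\int_{I'}\partial_rE+Cw^s\le2\|E\|_\infty+Cw^s\le C\tau.
\]
Sum over the intervals and integrate over the lines. Since $\|\nabla f-\nabla F_n\|_\infty\le w^{s-1}$, we obtain
\begin{equation}\label{eq:rate1}
\|\nabla(f-G_n)\|_1\le C\tau^{1-1/s}.
\end{equation}

\medskip\noindent\textbf{Stage III: Error at each grade.}
Apply Lemmas~\ref{lem:chain} and~\ref{lem:grades} to $H_i=G_{2i-2}$, with bounded $W_0$ and $L_i\le C2^{id}$. The resulting scheme is doubly monotone. A grade $k$ in block $i+1$, $i\ge2$, satisfies $k\le C2^{id}$. Its residual and residual gradient are dominated pointwise by those of $G_{2i-4}$. Since $2^{-2i(s-d)}\le C\tau_k$, the estimates follow from \eqref{eq:rate0} and \eqref{eq:rate1}. The first two blocks have bounded length and only affect $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Proof strategy}

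We join two large sets by a path with $M$ edges, each containing two short segments called gates. The target rises across one gate of each edge and is critical on the rest of the path. An admissible network can change only across the selected gates, and only by a limited amount at each. To reproduce half of the total rise, it must identify a fixed fraction of them. This requires $M\lesssim k^2$. The path is a discrete Peano curve, stretched so that the target has bounded H\"older norm. Throughout this section, $s>1$.

\subsection{Preliminaries}

We use two further published results.
\begin{enumerate}[label=(R\arabic*),start=3]
\item\label{R3} (Whitney extension; see \cite[Chapter~VI, Theorem~4]{Stein}.) Let $K\subseteq\Omega$ be compact, and suppose $|g|\le1$ and $|g(x)-g(x')|\le|x-x'|^s$ on $K$. Then $g$ has an extension in $C\calH^s$ whose derivatives of orders $1,\ldots,m$ vanish on $K$. The constant does not depend on $K$.
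\item\label{R4} (Goldberg and Jerrum \cite{GJ}.) Consider a family of sets described by $P$ real parameters, in which membership is decided by at most $T$ arithmetic operations and comparisons. Its VC dimension is $O(PT)$.
\end{enumerate}

\begin{lemma}\label{lem:flat}
Let $\Phi$ be admissible for $f\in C^1(\Omega)$. Then $\Phi$ is constant on every connected subset of $Z_f$. Its increment along a segment $S\subseteq\Omega$ of length $\ell$ is at most $2\ell\max_S|\nabla f|$.
\end{lemma}

\begin{proof}
Cover $\Omega$ by finitely many closed $d$-dimensional polytopes on which $\Phi$ is affine. By continuity of $\nabla f$, the gradient on each polytope containing $x$ has length at most $2|\nabla f(x)|$. This gives the bound on increments. It also shows that $\Phi$ is constant in a relative neighborhood of each point of $Z_f$.
\end{proof}

\noindent\textbf{The path.}
Let $N=3^n$ with $n\ge1$, and let $M=N^d-1$. The discrete Peano curve (see \cite{Milne}) is an enumeration $p_0,\ldots,p_M$ of $\{0,\ldots,N-1\}^d$ from the origin to the opposite corner. Consecutive points are grid neighbors, and every triadic subcube occupies consecutive indices. It is obtained recursively by visiting the subcubes $c\in\{0,1,2\}^d$ in back-and-forth order and reflecting coordinate $r$ in subcube $c$ when $\sum_{r'\ne r}c_{r'}$ is odd.

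Let $\nu(l)$ be the exponent of $3$ in $l$, and define
\[
X(j)=\sum_{l=1}^j3^{\nu(l)d/s},\qquad\Lambda=X(N-1),\qquad y_i=X(p_i)\in[0,\Lambda]^d,
\]
where $X$ acts coordinatewise. Our path consists of the edges $[y_{i-1},y_i]$. Each is parallel to an axis and has length at least $1$. Counting the integers with each value of $\nu$ gives
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2N}3\sum_{j=0}^{n-1}3^{j(d/s-1)}\asymp
\begin{cases}N,&s>d,\\ N\log N,&s=d,\\ N^{d/s},&s<d.\end{cases}
\end{equation}
If $3^{jd}\le|i-i'|<3^{(j+1)d}$, then $p_i$ and $p_{i'}$ lie in different triadic cubes of side $3^j$. Some coordinate of $y_i-y_{i'}$ therefore has size at least $3^{jd/s}$. Thus
\begin{equation}\label{eq:separation}
\|y_i-y_{i'}\|_{\ell^\infty}^s\ge3^{-d}|i-i'|.
\end{equation}
In particular, $\rho=(3^{-d}M)^{1/s}$ satisfies $\rho\le\Lambda$.

\medskip\noindent\textbf{The terminal sets.}
Inside $Q=[-2\Lambda,3\Lambda]^d$ we attach two interlocking combs to the ends of the path. With $l$ running over the integers in $[0,\Lambda/\rho]$, set
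\begin{align*}
T_0&=\{x_1\le-\Lambda\}\ \cup\ [y_0-\Lambda e_1,y_0]\ \cup\bigcup_{l\text{ even}}\{x_1\le\Lambda,\ x_2=2\Lambda+l\rho\},\\
T_1&=\{x_1\ge2\Lambda\}\ \cup\ [y_M,y_M+\Lambda e_1]\ \cup\bigcup_{l\text{ odd}}\{x_1\ge0,\ x_2=2\Lambda+l\rho\}.
\end{align*}
Each consists of a slab, a segment, and a family of plates. Both are compact and connected, and their distance is at least $\rho$.

\medskip\noindent\textbf{The gates.}
On edge $i$, let $S_i^0$ and $S_i^1$ be the open segments at distances $(1/4,1/2)$ and $(1/2,3/4)$ from $y_{i-1}$. Let $\Gamma_N$ be the union of the path, $T_0$, and $T_1$. For $b\in\{0,1\}^M$, let $K_b=\Gamma_N\setminus\bigcup_iS_i^{b_i}$. Define $g_b$ on $K_b$ to be $0$ on $T_0$, $M$ on $T_1$, and, along the path, the number of removed gates already passed.

\begin{lemma}\label{lem:holder}
For all $x,x'\in K_b$, we have $|g_b(x)-g_b(x')|\le C|x-x'|^s$.
\end{lemma}

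\begin{proof}
Suppose first that both points lie on the path. If they lie on the same edge or on consecutive edges and the values differ, then a removed gate lies between them. Consecutive edges are collinear or perpendicular, so $|x-x'|\ge1/4$, while the values differ by at most $2$.

Otherwise the two edges have no common vertex. The distance between two edges of a rectangular grid is attained at endpoints, say $y_i$ and $y_{i'}$ with $i\ne i'$. By \eqref{eq:separation},
\[
|g_b(x)-g_b(x')|\le|i-i'|+2\le3^{d+1}|x-x'|^s.
\]
Moving a point of the segment in $T_0$ or $T_1$ to $y_0$ or $y_M$, respectively, preserves its value and does not increase its distance to any point of the path. Such pairs reduce to the preceding cases. Every remaining pair with different values has distance at least $\rho$, and the values differ by at most $M=3^d\rho^s$.
\end{proof}

\subsection{Main argument}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
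Translate and rescale $Q$ onto $\Omega$, keeping the names of all sets. The slabs become $\{x_1\le1/5\}$ and $\{x_1\ge4/5\}$. Put
\[
u=c_0\Lambda^{-s},\qquad\tau=Mu\le3^dc_0,
\]
where $c_0>0$ is a sufficiently small constant. By Lemma~\ref{lem:holder} and \ref{R3}, there is $f_b\in\calH^s$ that equals $ug_b$ on $K_b$ and whose derivatives of orders $1,\ldots,m$ vanish there. Each gate now has length $1/(20\Lambda)$, so Taylor's theorem gives
\begin{equation}\label{eq:small}
|\nabla f_b|\le C\Lambda^{1-s}\quad\text{on }\Gamma_N.
\end{equation}

\medskip\noindent\textbf{Part (i).}
Let $s<d$, take $b=0$, and let $N\to\infty$. By \eqref{eq:Lambda}, $\tau\asymp1$. Along a subsequence, $\tau\to\tau_*>0$, the functions converge in $C^1$ to some $f\in\calH^s$, and the connected compact sets $\Gamma_N$ converge in the Hausdorff metric to a connected compact set $\Gamma$. By \eqref{eq:small}, $\Gamma\subseteq Z_f$.

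The set $\Gamma$ contains both slabs, on which $f$ equals $0$ and $\tau_*$, respectively. By Lemma~\ref{lem:flat}, an admissible $\Phi$ takes the same constant value on both. Therefore $\|f-\Phi\|_1\ge\tau_*/5$.

\medskip\noindent\textbf{Part (ii).}
Let $\Phi$ be admissible for $f_b$. By Lemma~\ref{lem:flat}, it is constant on each component of $K_b$. Its \emph{gain} $\Phi|_{T_1}-\Phi|_{T_0}$ is thus the sum of its increments across the gates $S_i^{b_i}$. By \eqref{eq:small}, each increment is at most $C_1u$ for a constant $C_1$. The increment across each $S_i^{1-b_i}$ is zero.

Suppose that for every $b$ there is an admissible network of width $W$ with $k$ grades and gain greater than $\tau/2$. Record which of the $2M$ gates have a positive increment. At least $M/(2C_1)$ gates do, and each of them reveals one coordinate of $b$. A given record is therefore compatible with at most $2^{M-M/(2C_1)}$ vectors $b$, and there must be at least $2^{M/(2C_1)}$ records.

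On the other hand, these networks have $O(k)$ parameters and are evaluated in $O(k)$ operations, with constants depending on $d$ and $W$. By \ref{R4}, the sets $\{(x,x'):\Phi(x')>\Phi(x)\}$ have VC dimension at most $V=C(d,W)k^2$. If $2M\ge V$, Sauer's lemma bounds the number of records by $(2eM/V)^V$. Hence $M/V\le2C_1\log_2(2eM/V)$, which bounds $M/V$. In either case, $M\le C_2k^2$ with $C_2=C_2(d,s,W)$.

Now let $N\ge3$ be the least power of $3$ with $M>C_2k^2$. Then $N\asymp k^{2/d}$, and \eqref{eq:Lambda} gives $\tau\asymp\tau_k$. For some $b$, every admissible network has gain at most $\tau/2$. Its residual $R_k$ is constant on each of $T_0$ and $T_1$, and the two constants differ by at least $\tau/2$. Integration over the slabs gives $\|R_k\|_1\ge\tau/10$.

Finally, every line parallel to $e_2$ with $2/5\le x_1\le3/5$ meets all the plates, which belong alternately to $T_0$ and $T_1$. Since $\Lambda/\rho=(3^dc_0/\tau)^{1/s}\ge1$,
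\[
\|\nabla R_k\|_1\ge\frac{\tau}{10}\Bigl\lfloor\frac\Lambda\rho\Bigr\rfloor\ge c\,\tau^{1-1/s}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Pointwise monotone multigrade refinement extends from the residual to its gradient, but the extension depends on the critical set of the target. It is available for all targets of smoothness $s$ exactly when $s\ge d$. For $s>d$, its optimal error has the same order as the unconstrained error for smoothness $s-d$, and one frozen sequence of layers attains this order at every grade.

Several questions remain. We have not determined the optimal rate of $\|\nabla R_k\|_p$ for $p>1$, or whether the logarithmic lower bound at $s=d$ is attained. The widths in Theorems~\ref{thm:exist} and~\ref{thm:upper} are not claimed to be minimal.

\begin{thebibliography}{99}\small

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

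\bibitem{Bates} S.~M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.}, 117, 1993.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, and P.~Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. \emph{Analysis and Applications}, 18, 2020.

\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{HPY} L.~Huang, L.~Pang, and C.~Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

\bibitem{Hurley} M.~Hurley. Chain recurrence, semiflows, and gradients. \emph{J. Dynam. Differential Equations}, 7, 1995.

\bibitem{Leviatan} D.~Leviatan. Shape-preserving approximation by polynomials. \emph{J. Comput. Appl. Math.}, 121, 2000.

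\bibitem{Milne} S.~C. Milne. Peano curves and smoothness of functions. \emph{Advances in Mathematics}, 35, 1980.

\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{Norton} A.~Norton. Functions not constant on fractal quasi-arcs of critical points. \emph{Proc. Amer. Math. Soc.}, 106, 1989.

\bibitem{Ovch} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.}, 43, 2002.

\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Whitney} H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.

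\bibitem{Xu} Y.~Xu. Multi-grade deep learning. arXiv:2302.00150, 2023.

\bibitem{XuZeng} Y.~Xu and T.~Zeng. Multi-grade deep learning for partial differential equations with applications to the Burgers equation. arXiv:2309.07401, 2023.

\bibitem{YYX} Y.~Yang, H.~Yang, and Y.~Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. In \emph{NeurIPS}, 2023.

\bibitem{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem{Yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{COLT}, 2018.

\bibitem{Yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

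\bibitem{ZSX} S.~Zhang, Z.~Shen, and Y.~Xu. Multigrade neural network approximation. arXiv:2601.16884, 2026.

\bibitem{ZSX2} S.~Zhang, Z.~Shen, and Y.~Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219, 2026.

\end{thebibliography}
\end{document}
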